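# How simply can cyclic forgetting be bounded in linear regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Evron et al. (2022) showed that when $T$ jointly realizable regression tasks in $d$ dimensions are fitted cyclically for $k$ iterations, the worst-case forgetting is at least of order $T^2/k$ and at most $T^2\min\{1/\sqrt k,\,d/k\}$. We give a short, self-contained proof of their entire theorem, with its constants. The upper bounds come from three telescoping sums, and the lower bound from one planar example with no case analysis. The same argument gives the stronger bound $T^3/(2k)$, whose order was previously obtained by characterizing the numerical ranges of products of projections. Separately, we show that this order cannot be improved.

## 1 Introduction

A model trained on one task after another may lose what it learned earlier (McCloskey and Cohen, 1989). In overparameterized linear regression, fitting a task applies an orthogonal projection to the current error. Forgetting under a cyclic schedule is therefore governed by the powers of a product of projections.

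The main theorem of Evron et al. (2022) bounds this forgetting from both sides. Its upper bounds use a five-part lemma on projections and a further lemma based on von Neumann's trace inequality. Its lower bound treats even and odd $T$ separately, through fourth-order trigonometric estimates. Swartworth et al. (2023) improved the dimension-independent rate to $O(T^3/k)$, using more advanced tools. How much of this machinery is needed?

We show that Pythagoras' theorem, the Cauchy–Schwarz inequality and the diagonalization of symmetric matrices suffice, even for the improved rate. The main observation is that the transpose of the cyclic operator visits the same tasks in reverse order. A forward run can then be paired with a backward run, and the squared norms of both telescope.

**Our contributions.**

- **Upper bounds.** We derive all the upper bounds of Evron et al., together with the rate of Swartworth et al., from two short lemmas.
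- **Lower bound.** We use lines whose slopes follow a parabola. One computation covers every $T\ge3$, every rank, and the symmetric case.
- **Sharpness.** We show that $T^3/k$ is the true dimension-independent rate. The proof of the main theorem does not use this result.

## 2 Problem setting

We work in the model of Evron et al. (2022).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $X^+$ for the pseudoinverse, and $e_1,\dots,e_d$ for the standard basis.

**Task collections.** A collection $S$ consists of $T$ tasks $(X_m,y_m)$. Each $X_m$ has $d$ columns, rank below $d$, and $\|X_m\|\le1$. Some $w^\star$ with $\|w^\star\|\le1$ satisfies $X_mw^\star=y_m$ for all $m$, and we fix one such vector. Let $\mathcal S_T(r_{\max})$ be the set of collections with $\max_m\operatorname{rank}X_m=r_{\max}$.

**Fitting procedure.** The learner starts at $w_0=0$ and visits the tasks in the order $1,\dots,T,1,\dots,T,\dots$. If iteration $i$ presents task $m$, the learner moves to the nearest solution of that task:
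$$w_i=w_{i-1}+X_m^+(y_m-X_mw_{i-1}).$$

**Forgetting.** After $n$ cycles, that is, $k=nT$ iterations, the forgetting is
$$F_S(k)=\frac1T\sum_{m=1}^T\|X_mw_k-y_m\|^2 .$$

## 3 Forgetting dynamics

Let $Q_m=X_m^+X_m$ and $P_m=I-Q_m$. These are the orthogonal projections onto the row space and the null space of $X_m$. Substituting $y_m=X_mw^\star$ in the update gives $w_i-w^\star=P_m(w_{i-1}-w^\star)$. The error after $t$ cycles is thus
$$u_t=w_{tT}-w^\star=M^tu_0,\qquad M=P_T\cdots P_1,\qquad u_0=-w^\star .$$

**Residual and decrease.** For $x\in\mathbb R^d$, define
$$R(x)=\frac1T\sum_{m=1}^T\|Q_mx\|^2,\qquad D(x)=\|x\|^2-\|Mx\|^2\ge0 .$$
Note that $R$ does not depend on the order of the tasks. Since $X_m=X_mQ_m$ and $\|X_m\|\le1$,
$$F_S(k)=\frac1T\sum_{m=1}^T\|X_mu_n\|^2\le R(u_n)\le1. \tag{1}$$

## 4 Cyclic task orderings

### 4.1 Main result: Worst-case forgetting with $T\ge3$ tasks

The following is the main theorem of Evron et al. (2022), with a third term added to the minimum.

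**Theorem 1 (Worst-case forgetting).** *Let $T\ge3$, $1\le r_{\max}\le d-1$ and $k=nT\ge T^2$. Then*
$$\frac{T^2}{24ek}\;\le\sup_{S\in\mathcal S_T(r_{\max})}F_S(k)\;\le\;\min\left\{\frac{T^2}{\sqrt k},\ \frac{T^2(d-r_{\max})}{2k},\ \frac{T^3}{2k}\right\}.$$
*If the supremum is restricted to collections with symmetric $M$, it lies between $T^2/(24ek)$ and $T^2/(2k)$, and so is $\Theta(T^2/k)$.*

**Proof sketch.** The forgetting is at most $\frac T2D(u_n)$. For each $t=1,\dots,n$, we write $u_n=M^tu_{n-t}$ and bound $D(u_n)$ by a quantity that telescopes in $t$. For the dimension-independent bound, we move $M^t$ across an inner product, where it becomes $t$ backward cycles. For the lower bound, a line tilts away from the error and returns once per cycle. The tilt is scaled so that the squared error retains a $1/e$ fraction after $n$ cycles. The complete proof is in Appendix A.

### 4.2 Can the factor $T^3$ be reduced?

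**Theorem 2 (Sharpness).** *For all integers $J\ge1$, $T\ge100J$ and $n\ge TJ$, there is a collection $S$ of $T$ tasks of rank $2J$ in dimension $d=4J$ such that, for $k=nT$,*
$$F_S(k)\ge\frac{T^2J}{6000\,k}.$$

The proof is in Appendix B. Taking $J=\lfloor T/100\rfloor$ shows that the worst case over all dimensions is $\Theta(T^3/k)$ for $T\ge100$ and $k\ge T^3$.

**Remark 3 (The meaning of $r_{\max}$).** Evron et al. display the constraint as $\operatorname{rank}X_m\le r_{\max}$, and their proof defines $r_{\max}$ to be the largest rank. We follow that definition, which is necessary. If $r_{\max}$ were merely an upper bound on the ranks, choosing $r_{\max}=d-1$ would give $F_S(k)\le T^2/(2k)$ for every collection. Theorem 2 refutes this once $J>3000$. The lower bound of Theorem 1 holds under either reading.

## 5 Related work

**The original proof.** We keep three ideas of Evron et al. (2022): comparing the residual with the decrease over one cycle, telescoping a trace for the rank-dependent bound, and moving a line back and forth for the lower bound. They attribute the trace argument to a MathOverflow answer. Our version of it needs neither a monotonicity step nor von Neumann's inequality. Our dimension-independent argument is different from theirs. So are our choice of lines and its analysis, which remove the parity cases and the Taylor estimates.

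**Numerical ranges.** Swartworth et al. (2023) determine the union of the numerical ranges of all products of $T$ projections. They deduce $\|M^n(I-M)\|=O(T/n)$, and hence forgetting $O(T^3/k)$. Passing from a numerical range to a norm takes a spectral-set theorem, such as that of Crouzeix and Palencia (2017). Inequality (2) below replaces both steps.

**Alternating projections.** Badea and Seifert (2016) use the theory of Ritt operators to obtain the $1/n$ decay of $\|M^n(I-M)\|$. Reich and Zalas (2022) take this decay as an input and derive rates for the residuals. Our proof of Lemma 4(a) is the one found in their Lemma 3.1 and in the supplement of Swartworth et al. Reich and Zalas also use the reversed product and the expansion of $I-M$ behind Lemma 4(b). Pairing the orbits of an operator and its adjoint is a familiar device in square-function estimates (see Le Merdy, 2012). What we add is that this pairing gives the decay directly, with the optimal dependence on $T$.

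**Kaczmarz method.** For tasks with a single row, Yu and Diakonikolas (2026) refine the rank-dependent bound in terms of row correlations. They also telescope Frobenius norms, and their last-iterate sublinear bound retains a rank factor.

## 6 Conclusion

The worst-case bounds on cyclic forgetting follow from the geometry of a single cycle and from telescoping. Using the cycle in both directions gives the optimal dimension-independent rate $T^3/k$ by elementary means. We have not tried to optimize the constants, and finding their best values is a natural next question.

## Appendix A. Supplementary material: Main result (Section 4.1)

### A.1 Proving the upper bound

We state two lemmas, deduce the bounds, and then prove the lemmas.

**Lemma 4 (One cycle).**

- *(a) $R(x)\le\frac T2D(x)$ for all $x\in\operatorname{range}M$.*
- *(b) $2\langle z,(I-M)x\rangle\le R(z)+T\,D(x)$ for all $x,z\in\mathbb R^d$.*

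**Lemma 5 (Many cycles).** *For every $n\ge1$, we have $nD(u_n)\le\min\{T,\operatorname{rank}M\}$. If $M$ is symmetric, then $nD(u_n)\le1$.*

**Proof of Theorem 1, upper bound.** By (1) and Lemma 4(a),
$$F_S(k)\le\frac T2D(u_n)=\frac{T^2}{2k}\cdot nD(u_n).$$
Since $\operatorname{rank}M\le\min_m\operatorname{rank}P_m=d-r_{\max}$, Lemma 5 gives the second and third terms of the minimum, and the symmetric bound. For the first term, $F_S(k)\le1$ implies
$$F_S(k)\le\sqrt{F_S(k)}\le\sqrt{T^3/(2k)}\le T^2/\sqrt k.\qquad\blacksquare$$

**Proof of Lemma 4.** Put $x_0=x$ and $x_m=P_mx_{m-1}$. Let $\delta_m=x_{m-1}-x_m=Q_mx_{m-1}$ be the $m$-th step. By Pythagoras' theorem, $\|\delta_m\|^2=\|x_{m-1}\|^2-\|x_m\|^2$, so $\sum_m\|\delta_m\|^2=D(x)$.

(a) Since $Q_mx_m=0$, Cauchy–Schwarz gives
$$\|Q_mx\|^2=\|Q_m(\delta_1+\dots+\delta_m)\|^2\le m\,D(x).$$
For $x\in\operatorname{range}M$ we have $Q_Tx=0$. Summing over $m\le T-1$ gives $R(x)\le\frac{T-1}2D(x)$.

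(b) Since $(I-M)x=\sum_m\delta_m$ and $\delta_m=Q_m\delta_m$,
$$2\langle z,(I-M)x\rangle=\sum_m2\langle Q_mz,\delta_m\rangle\le\sum_m\Big(\frac1T\|Q_mz\|^2+T\|\delta_m\|^2\Big)=R(z)+T\,D(x).\qquad\blacksquare$$

**Proof of Lemma 5.** In each case we bound $D(u_n)$ once for every $t=1,\dots,n$ and add the $n$ bounds.

*The bound $T$.* Let $z_t=(M^\top)^tu_n$. Lemma 4(a), applied to the reversed cycle $M^\top=P_1\cdots P_T$, gives $R(z_t)\le\frac T2(\|z_t\|^2-\|z_{t+1}\|^2)$. The identity $D(x)=2\langle x,(I-M)x\rangle-\|(I-M)x\|^2$ and Lemma 4(b) now give
$$
\begin{aligned}
D(u_n)&\le2\langle u_n,(I-M)u_n\rangle=2\langle z_t,(I-M)u_{n-t}\rangle\\
&\le T\big(\|z_t\|^2-\|z_{t+1}\|^2\big)+T\big(\|u_{n-t}\|^2-\|u_{n-t+1}\|^2\big),
\end{aligned}\tag{2}
$$
where the equality holds because $M^t$ commutes with $I-M$. Summing, and using $\|z_1\|\le\|u_n\|$, we get $nD(u_n)\le T(\|z_1\|^2+\|u_0\|^2-\|u_n\|^2)\le T$.

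*The bound $\operatorname{rank}M$.* The quadratic form $v\mapsto D(M^tv)$ is nonnegative, so on the unit ball it is at most its trace. At $v=u_{n-t}$ this reads
$$D(u_n)\le\|M^t\|_F^2-\|M^{t+1}\|_F^2 .$$
Summing, and using $\|M\|\le1$, we get $nD(u_n)\le\|M\|_F^2\le\operatorname{rank}M$.

*Symmetric $M$.* Let $c_j$ be the coordinates of $u_0$ in an orthonormal eigenbasis of $M$, with eigenvalues $\lambda_j\in[-1,1]$. Then $D(u_t)=\sum_jc_j^2\lambda_j^{2t}(1-\lambda_j^2)$ is nonincreasing in $t$, so $D(u_n)\le\|u_t\|^2-\|u_{t+1}\|^2$. Summing, we get $nD(u_n)\le1$. $\blacksquare$

### A.2 Proving the lower bound

**The slopes.** For $m=1,\dots,T$, set
$$s_m=\frac{(m-1)(T-m)}{\sqrt{2nB}},\qquad B=\binom T3 .$$
Consecutive numerators differ by $T-2m$, and
$$\sum_{m=1}^T(m-1)(T-m)=B,\qquad\sum_{m=1}^{T-1}(T-2m)^2=2B .$$
Exactly $T-2$ slopes are nonzero. Hence, using Cauchy–Schwarz for the inequality,
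$$\sum_{m=1}^{T-1}(s_{m+1}-s_m)^2=\frac1n,\qquad\sum_{m=1}^Ts_m^2\ge\frac{(\sum_ms_m)^2}{T-2}=\frac{T(T-1)}{12n}. \tag{3}$$
The slopes start and end at $0$, so $2s_m\le\sum_j|s_{j+1}-s_j|\le\sqrt{T/n}\le1$. Thus $1+s_m^2\le\frac54$, and
$$\sum_{m=1}^T\frac{s_m^2}{1+s_m^2}\ge\frac{T(T-1)}{15n}. \tag{4}$$

**The tasks.** Let $X_m$ have the $r_{\max}$ orthonormal rows $(e_2-s_me_1)/\sqrt{1+s_m^2}$ and $e_j$ for $3\le j\le r_{\max}+1$. Set $w^\star=-e_1$ and $y_m=X_mw^\star$. This collection lies in $\mathcal S_T(r_{\max})$. Its operator $M$ is symmetric, because $s_m=s_{T+1-m}$.

On the plane spanned by $e_1$ and $e_2$, the map $P_m$ projects onto the unit vector $v_m=(e_1+s_me_2)/\sqrt{1+s_m^2}$. Since $u_0=v_1=v_T=e_1$,
$$u_n=\gamma^ne_1,\qquad\gamma=\prod_{m=1}^{T-1}\langle v_m,v_{m+1}\rangle\in(0,1].$$
The slopes are nonnegative, so (3) gives
$$\gamma^{-2}=\prod_{m=1}^{T-1}\left(1+\frac{(s_{m+1}-s_m)^2}{(1+s_ms_{m+1})^2}\right)\le\exp\Big(\sum_{m=1}^{T-1}(s_{m+1}-s_m)^2\Big)=e^{1/n}. \tag{5}$$

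**The forgetting.** By (4), (5) and $T-1\ge\frac23T$,
$$F_S(k)=\frac{\gamma^{2n}}T\sum_{m=1}^T\frac{s_m^2}{1+s_m^2}\ge\frac{T(T-1)}{15ek}\ge\frac{T^2}{24ek}.$$
This proves both the general and the symmetric lower bound, and completes the proof of Theorem 1. $\blacksquare$

## Appendix B. Supplementary material: Sharpness (Section 4.2)

The idea is to use steeper slopes than in Appendix A.2, while rotating the error so that it is seldom exposed to them. The rotation comes from the geometric phase acquired along a closed chain of complex lines (Pancharatnam, 1956).

**Proof of Theorem 2.** Identify $\mathbb R^{4J}$ with $(\mathbb C^2)^J$. The orthogonal projection onto a complex subspace is also its real orthogonal projection. We specify $T$ subspaces of complex dimension $J$, with projections $P_m$, and take $X_m=I-P_m$. These matrices have real rank $2J$, and $F_S(k)$ is the mean squared distance from $u_n$ to the subspaces.

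*Rotating tasks.* Let $L=40J$ and $\zeta=e^{2\pi\mathrm i/L}$. For $j=1,\dots,J$, let $\mu_j=1-p_j+p_j\zeta$, with $p_j\in[0,1]$, be the point of the chord $[1,\zeta]$ with argument $\varphi_j=2\pi j/(nL)$. Since $\tan(\pi/L)\le4/L$,
$$|\mu_j|=\frac{\cos(\pi/L)}{\cos(\pi/L-\varphi_j)}\ge\frac1{1+\varphi_j\tan(\pi/L)}\ge e^{-4\varphi_j/L}.$$
Hence $|\mu_j|^L\ge e^{-\pi/(5n)}\ge2^{-1/n}$.

In the $j$-th copy of $\mathbb C^2$, put $b_{j,\ell}=(\sqrt{1-p_j},\ \sqrt{p_j}\,\zeta^{-\ell})$. These unit vectors satisfy $b_{j,\ell}^*b_{j,\ell-1}=\mu_j$ and $b_{j,L}=b_{j,0}$. For $\ell=1,\dots,L$, the $\ell$-th subspace is $\operatorname{span}_j\{b_{j,\ell}\}$. These $L$ projections together multiply $b_{j,0}$ by $\mu_j^L$.

The next subspace tilts each line $\mathbb Cb_{j,0}$ by an angle $\alpha_j$ within its copy of $\mathbb C^2$. The one after it is $H=\operatorname{span}_j\{b_{j,0}\}$. This pair multiplies $b_{j,0}$ by $\cos^2\alpha_j$, and we choose $\alpha_j$ so that $|\mu_j|^L\cos^2\alpha_j=2^{-1/n}$. The first $L+2$ tasks therefore act on $H$ as
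$$N=2^{-1/n}\operatorname{diag}\big(e^{2\pi\mathrm ij/n}\big)_{j=1}^J .$$
Let $g=J^{-1/2}\sum_jb_{j,0}$. As $J\le n$, orthogonality of the characters of $\mathbb Z/n\mathbb Z$ gives
$$g^*N^ng=\frac12,\qquad\sum_{t=0}^{n-1}|g^*N^tg|^2\le\frac nJ. \tag{6}$$

*Back-and-forth tasks.* There remain $T'=T-L-2$ tasks, and $T'-1\ge0.57\,T$. Take the slopes of Appendix A.2 with parameters $T'$ and $n'=8n/J\ge T'$. Estimates (4) and (5) still apply, since they do not require $n'$ to be an integer. Fix a unit vector $h\perp H$ and use the subspaces
$$(H\cap g^\perp)\oplus\mathbb C(g+s_mh),\qquad m=1,\dots,T'.$$
Together they act on $H$ as $I-\eta gg^*$, where $\eta=1-\gamma$. By (5), $0\le\eta\le1/(2n')=J/(16n)$.

*The error.* Set $w^\star=-g$ and $y_m=X_mw^\star$. Then $u_0=g$, every $u_t$ lies in $H$, and
$$u_t=Nu_{t-1}-\eta a_tg,\qquad a_t=g^*Nu_{t-1}.$$
We have $\|u_t\|^2=\|Nu_{t-1}\|^2-(2\eta-\eta^2)|a_t|^2\le\|u_{t-1}\|^2-\eta|a_t|^2$, so $\eta\sum_t|a_t|^2\le1$. Unrolling the recursion and applying Cauchy–Schwarz with (6),
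$$\Big|g^*u_n-\frac12\Big|=\eta\,\Big|\sum_{t=1}^na_t\,g^*N^{n-t}g\Big|\le\sqrt{\frac{\eta n}J}\le\frac14 .$$
Thus $|g^*u_n|\ge\frac14$. The squared distance from $u_n$ to the $m$-th back-and-forth subspace is $|g^*u_n|^2s_m^2/(1+s_m^2)$. By (4),
$$F_S(k)\ge\frac1{16T}\cdot\frac{T'(T'-1)}{15n'}=\frac{T'(T'-1)J}{1920\,k}\ge\frac{T^2J}{6000\,k}.\qquad\blacksquare$$
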